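# Exact Memory Bounds for Duplicate Preserving Queries over Streams with Application Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Criteria for bounded-memory computability tell us whether a stream query can be answered with a constant number of counters. They do not tell us how many counters are needed, or how large. This work determines both for duplicate preserving select-project-join (SPJ) queries over streams with application time and boundedly many tuples per timestamp. Consider a fixed query without self-joins whose timestamps are compared only with each other, by $<$, $=$ or $>$. If it is computable in bounded memory, then its optimal synopsis after $n$ time steps has $D\log_2 n+O(1)$ bits, where $D=\sum_I |I|\,r_I$. The sum ranges over the connected proper ideals of the temporal order of the query, and $r_I$ is the rank of an explicit matrix. The optimal number of arithmetic registers is $\sum_I r_I$. The formula yields a decidable criterion for bounded memory, which shows that the tree condition of Schiff and Özçep is not necessary. Among connected, purely temporal queries, trees are instead exactly the shapes with the fewest counters. Finally, allowing duplicate preserving unions, self-joins and $\neq$ between timestamps preserves the law $D\log_2 n+O(1)$, with an integer $D$, for all bounded-memory queries.

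## Introduction

A stream engine runs a registered query for as long as data keeps arriving. It cannot keep the whole input, so it keeps a synopsis from which all future answers can be derived. Arasu and colleagues (2004) characterized the SPJ queries for which a constant number of memory units suffices. Schiff and Özçep (2020) added application time. Their queries, which are motivated by ontology-based data access, may require one tuple to be older than another. For duplicate preserving queries, their criterion requires these temporal constraints to form trees.

In this paper we ask how much memory a bounded-memory query needs. A system that admits a query has to reserve space for it, and "constant" can hide a great deal. For example, count the combinations of eleven events, one from each of eleven streams, in which a designated event comes *after* the other ten. This takes 10 counters and $10\log n+O(1)$ bits after $n$ time steps. If the designated event comes *before* the other ten, the query is still computable in bounded memory. We will see that it then takes 1023 counters and $6133\log n+O(1)$ bits, and that no algorithm does better. All logarithms are binary, except for logarithms of operators.

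We give a formula for the optimal memory of duplicate preserving SPJ queries without self-joins whose timestamps are compared with each other by $<$, $=$ or $>$. The formula is exact up to an additive constant that depends on the query (Theorem 1). It leads to a necessary and sufficient criterion for bounded memory on this class (Theorem 2), and it identifies what is special about trees (Corollary 1). A less explicit formula covers unions, self-joins and $\neq$ between timestamps (Theorem 3). The proofs are in the appendix.

## Preliminaries

A tuple of a *stream* consists of a timestamp in $\mathbb N$ and a *payload*, which is a vector of integers of fixed length, possibly zero. A *static relation* is a finite bag of integer tuples. We regard the static relations as part of the query.

**Definition 1.** A *query* has the form
$$\dot\pi_L\big(\sigma_P(R_1\times\dots\times R_k\times S_1\times\dots\times S_l)\big),\qquad l\ge 1,$$
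with static relations $R_j$, streams $S_i$, and a duplicate preserving projection $\dot\pi_L$ onto a possibly empty list $L$ of integer attributes. The selection $P$ is a conjunction of atoms over $<,=,>,\neq$. An *integer atom* compares an integer attribute with an integer attribute or a constant. A *temporal atom* compares two timestamp attributes. The query is *plain* if no stream is repeated and no temporal atom uses $\neq$.

This follows the normal form of Schiff and Özçep, with constant output columns omitted. We do not treat their finite streams, or comparisons of timestamps with constants.

## Execution Model

Streams are synchronized, and time advances in steps. At each step a *batch* arrives. It holds, for each stream, a bag of at most $b$ tuples with the current timestamp, where $b\geq1$ is fixed. A batch may be empty. A *history* is a finite sequence of batches, and $\varepsilon$ is the history of length zero. We write $\mathrm{ans}(u,o)$ for the multiplicity of the tuple $o$ in the answer on history $u$.

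After each batch, an *evaluator* writes the bag of new answers. Between batches it retains only a *synopsis*. It may know the current time, but it cannot read its earlier output. Its *memory* at time $n$ is the logarithm of the number of synopses it can hold at that time. Scratch space within a step is not counted. Constants in asymptotic notation depend on the query and on $b$.

The cited works store a counter or an attribute value in one memory unit. We make this convention explicit.

**Definition 2.** A query is *bm-computable* if there are an evaluator and a constant $M$ with the following property. For all $n,\Lambda\ge1$, the synopsis has at most $M\log(n+\Lambda)$ bits after every history of length $n$ with payload entries in $[-\Lambda,\Lambda]$.

Our lower bounds cover two further kinds of evaluators.

- A *randomized evaluator* has free access to random bits. On every history, its entire output must be correct with probability at least $\delta$, for a fixed $\delta>0$.
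- A *register evaluator* retains a fixed number of real numbers. A clock, if it needs one, counts as a register. The new register contents, and the multiplicity of any tuple among the new answers, are computed from the old contents by loop-free programs with constants, $+,-,\times,\div$ and comparisons. The programs may depend arbitrarily on the payloads in the batch and on the output tuple.

**Definition 3.** The *behavior* of a history $u$ is the function
$$f_u(v,o)=\mathrm{ans}(uv,o)-\mathrm{ans}(u,o).$$
We write $N_Q(n)$ for the number of behaviors of histories of length $n$, and $E$ for the rational vector space spanned by all behaviors.

Histories of equal length with different behaviors need different synopses. Hence every deterministic evaluator has memory at least $\log N_Q(n)$.

## Preprocessing of Queries

A plain query $Q$ is separated into a temporal part and a data part in three steps.

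1. As Schiff and Özçep do, merge streams whose timestamps are equated. In each batch, the merged stream carries the product of the bags of its members. Batches remain bounded, and any single merged tuple can form a batch by itself. Our proofs need nothing else about merging.
2. Let $V$ be the set of remaining streams. Write $i\prec j$ if a chain of strict temporal atoms requires $i$ to be earlier than $j$. If there is a cycle, the answer is always empty, and we disregard the query. Otherwise $\prec$ is a partial order, the *temporal order* of $Q$.
3. For payloads $a=(a_i)_{i\in V}$ and a tuple $o$, let the *weight* $w(a,o)$ be the number of choices of static tuples that, together with $a$, satisfy the integer atoms and project to $o$. Weights are bounded by a constant.

An *ideal* is a set $I\subseteq V$ such that $i\prec j\in I$ implies $i\in I$. It is *proper* if $I\ne V$. A set of streams is *connected* if it is nonempty and its comparability graph is connected. Let $\mathcal C$ be the set of connected proper ideals.

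**Definition 4.** For $A\subseteq V$, the matrix $M_A$ has a row for each choice $a_A$ of payloads on $A$, a column for each pair $(a_{V\setminus A},o)$, and entries $w(a,o)$. Let $r_A\in\mathbb N\cup\{\infty\}$ be its rank over $\mathbb Q$. Put
$$K(Q)=\sum_{I\in\mathcal C}r_I,\qquad D(Q)=\sum_{I\in\mathcal C}|I|\,r_I .$$

To decide whether these numbers are finite, fix an integer $\kappa\geq 0$ such that all constants and static values lie in $[-\kappa,\kappa]$. The *type* of a payload records its entries in this interval, the signs of its other entries, and the order relations among all its entries. There are finitely many types.

**Definition 5.** A stream $i$ is *coarse* if replacing $a_i$ by a payload of the same type never changes $w(a,o)$. It is *last* if $j\prec i$ for all $j\neq i$.

## Example Queries

Consider streams $S_1,S_2,S_3$ with timestamps $t_1,t_2,t_3$. Up to renaming, the running example of Schiff and Özçep is
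$$\dot\pi_{A,B}\big(\sigma_{t_1<t_2<t_3\,\wedge\, A>B\,\wedge\, 0<B<5}(S_1\times S_2\times S_3)\big),$$
where $B$ belongs to $S_2$ and $A$ to $S_3$. The connected proper ideals are $\{1\}$ and $\{1,2\}$. All rows of $M_{\{1\}}$ are equal and nonzero, so its rank is 1. The distinct nonzero rows of $M_{\{1,2\}}$ correspond to $B=1,\dots,4$ and have disjoint supports, so its rank is 4. Thus $K=5$ and $D=1+2\cdot4=9$.

Now let the streams have no payload, and consider
$$\dot\pi_{\emptyset}\big(\sigma_{t_1<t_2\,\wedge\, t_1<t_3}(S_1\times S_2\times S_3)\big).$$
Keep the number $z$ of $S_1$-tuples. For $j=2,3$, keep the number $z_j$ of pairs of an $S_1$-tuple and a later $S_j$-tuple. A batch with $m_i$ tuples of $S_i$ creates
$$m_2m_3\,z+m_2\,z_3+m_3\,z_2$$
new answers. After writing them, add $m_jz$ to $z_j$ for $j=2,3$, and then add $m_1$ to $z$. Three counters suffice, in agreement with $K=3$ and $D=5$.

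In the dependency graph of Schiff and Özçep, $S_1$ has two parents. The proof of their Theorem 1 claims that this pattern requires the whole history. The evaluator above therefore refutes the "only if" direction of that theorem. Their condition C3 is not necessary either. The chain $t_1<t_2<t_3$ with a projected attribute $0<C<3$ of $S_1$ violates it, but has $K=4$ and $D=6$.

## Duplicate Preserving Queries

This section presents the exact memory of plain queries and the resulting criterion.

**Theorem 1.** Let $Q$ be a plain query with $D=D(Q)<\infty$, and let $K=K(Q)$.

1. $Q$ has a register evaluator with $K$ integer counters, which together occupy $D\log n+O(1)$ bits at time $n$.
2. $N_Q(n)=\Theta(n^D)$. Every evaluator, deterministic or randomized, has memory at least $D\log n-O(1)$.
3. Every register evaluator for $Q$ has at least $K$ registers.

Each ingredient of the formula has a simple role. The part of a future match that has already arrived is an ideal. Counts for a disconnected ideal are products of counts for its components, so they need not be stored. For a connected ideal $I$, the future can observe exactly $r_I$ independent linear combinations of the counts, each of size $O(n^{|I|})$.

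The main work is to show that these counters cannot be compressed, although they count overlapping sets of tuples. We do this by writing $D\log n-O(1)$ recoverable bits into a history of length $n$.

**Theorem 2.** For a plain query $Q$, the following are equivalent:

1. $Q$ is bm-computable.
2. $D(Q)<\infty$.
3. Every stream that is not last is coarse.

These conditions are decidable, and $K(Q)$ and $D(Q)$ are computable.

Thus the temporal order affects bm-computability only through its last stream, if there is one. The rest of its shape determines the cost. This is easiest to see for an *order query*, by which we mean a plain query with only strict temporal atoms, no static relations and an empty project list. Here $K=|\mathcal C|$ and $D=\sum_{I\in\mathcal C}|I|$.

**Corollary 1.** Every order query is bm-computable, and the following hold.

1. If the temporal order is connected and has $l$ streams, then $K\ge l-1$. Equality holds iff every stream has at most one immediate successor, that is, iff the order is a tree with the last stream as its root.
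2. Suppose that one stream follows $m\geq1$ otherwise unrelated streams. Then $K=D=m$. If it precedes them instead, then $K=2^m-1$ and $D=(m+2)2^{m-1}-m-1$.
3. Computing $K$ from an order query is #P-hard under Turing reductions, and so is computing $D$.

The trees of Schiff and Özçep are therefore exactly the connected orders that can be counted with fewer counters than streams.

## Unions of Queries

Rewriting a query with respect to an ontology usually produces a union. The memory of a duplicate preserving union is neither the sum nor the maximum of the memories of its members. For example, require $t_1<t_3$ and $t_2<t_3$. Adding $t_1<t_2$, $t_1=t_2$ or $t_1>t_2$ gives queries with $D=3$, $1$ and $3$. Their union is the original query, with $D=2$.

The form of the answer nevertheless persists. The execution model and Definitions 2 and 3 apply to unions without change. Lemma 1 in the appendix shows that each batch $\beta$ acts on $E$, from the right, by a unipotent operator $\Phi_\beta$ with $f_u\Phi_\beta=f_{u\beta}$. Put $X_\beta=\log\Phi_\beta$, which is a finite power series in $\Phi_\beta-1$. A *bracket of length $k$* is an iterated commutator
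$$[\dots[X_{\beta_1},X_{\beta_2}],\dots,X_{\beta_k}].$$
Let $\mathfrak g_k$ be the rational span of the brackets of length at least $k$, and let $E_k=\{f_\varepsilon\xi:\xi\in\mathfrak g_k\}$.

**Theorem 3.** Let $Q$ be a finite duplicate preserving union of queries, not necessarily plain. Then $Q$ is bm-computable iff $\dim E<\infty$. In that case $N_Q(n)=\Theta(n^D)$ for the integer
$$D=\sum_{k\ge1}\dim E_k,$$
and the optimal memory is $D\log n+O(1)$, for deterministic as well as randomized evaluators.

For a plain query this $D$ equals $D(Q)$, since both are the degree of growth of $N_Q$.

## Related Work

The closest works are those of Arasu and colleagues (2004) and Schiff and Özçep (2020), from which we take the query language, the execution model and the use of counters. They study whether memory is bounded and do not determine its optimal size.

In complex event processing, Qi and colleagues (2014) count sequence patterns with one counter per prefix. This corresponds to our upper bound for chains. Achar and colleagues (2009) use automata for partially ordered patterns, but count non-overlapping occurrences. Féray and Reiner (2012) study the ring of $P$-partitions, whose minimal generators are indexed by the connected ideals of a poset. Their generators satisfy algebraic relations in general, whereas the proof of Theorem 1 shows that our counters satisfy none.

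The space $E$ is the Hankel space familiar from weighted automata (Fliess 1974). Measuring a nonlinear state space by Lie brackets goes back to realization theory (Fliess 1983). Benalioua, Lhote and Reynier (2023) minimize registers under linear or affine updates. Our register bound also allows multiplication, division and comparisons.

Lejeune, Rigo and Rosenfeld (2020) relate subword counts to nilpotent groups. They show that the counts of subwords of length at most two take $\Theta(n^{m^2-1})$ joint values on words of length $n$ over $m$ letters. Lohrey and colleagues (2022) study streaming space for word problems of groups, including nilpotent ones.

The growth estimate in Theorem 3 adapts the classical argument of Bass (1972) and Guivarc'h (1973) to an orbit under words without inverses. For growth of nilpotent coset spaces, see also Escayola and Kleptsyn (2026). We claim no novelty for this group theory. Likewise, the recursion behind our switches comes from the semigroup laws for nilpotent groups of Mal'cev (1953) and Neumann and Taylor (1963). To our knowledge, the formula in terms of connected ideals and ranks is new, as are its consequences for stream queries.

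## Conclusion and Future Work

We determined the optimal memory of bm-computable plain queries up to an additive constant, and their optimal number of registers exactly. Both can be computed when the query is registered. Apart from singling out a last stream, the temporal order has no influence on whether memory is bounded, but it can change the amount exponentially.

Our lower bounds rely on exact multiplicities. They leave open the optimal memory of duplicate eliminating queries and of approximate counting. It would also be useful to have a combinatorial formula for the exponent in Theorem 3.

## Appendix: Proofs

We begin with a lemma that serves both Theorem 1 and Theorem 3. For a history $v$ and $f\in E$, define
$$(f\Phi_v)(v',o)=f(vv',o)-f(v,o).$$
This is linear in $f$, and $f_u\Phi_v=f_{uv}$. Hence $\Phi_v$ maps $E$ to itself, and $\Phi_{vv'}=\Phi_v\Phi_{v'}$. Only the relative order of timestamps matters, so the empty batch acts as the identity. We may therefore pad a history without changing its behavior.

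**Lemma 1.** Let $Q$ be a finite duplicate preserving union of queries, each with at most $l$ stream occurrences.

(a) $(\Phi_{\beta_1}-1)\cdots(\Phi_{\beta_l}-1)=0$ for all batches $\beta_1,\dots,\beta_l$. In particular, every $\Phi_v$ is invertible.

(b) If $\dim E<\infty$, there is a single history $v^*$ such that each $f\in E$ is determined by its values $f(v,o)$ on the prefixes $v$ of $v^*$.

(c) If $\dim E<\infty$, every randomized evaluator has at least $\delta N_Q(n)$ synopses at time $n$.

*Proof.* (a) The product maps $f_u$ to $\sum_{A\subseteq\{1,\dots,l\}}(-1)^{l-|A|}f_{u\beta_A}$, where $\beta_A$ is the subsequence indexed by $A$. The value $f_{u\beta_A}(v,o)$ counts the matches in $u\beta_1\cdots\beta_lv$ that produce $o$, use a tuple of $v$, and avoid all $\beta_j$ with $j\notin A$. A match that uses a tuple of $v$ misses some $\beta_j$. Adding or removing this $j$ pairs off its contributions, so they cancel.

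(b) Let $Z_v$ be the subspace of all $f\in E$ that vanish on all prefixes of $v$, for all $o$. If $0\ne f\in Z_v$, then $f\Phi_v\neq0$ by (a). So $f(vv',o)\neq0$ for some $v'$ and $o$, and $Z_{vv'}\subsetneq Z_v$. After at most $\dim E$ such extensions we reach $Z_{v^*}=0$.

(c) Take histories $u$ of length $n$, one for each of the $N_Q(n)$ behaviors. By averaging, some choice of the random bits is correct on at least a fraction $\delta$ of the inputs $uv^*$. By (b), these inputs have pairwise different outputs during $v^*$. Hence they have different synopses at time $n$. ∎

## Proof of Theorem 1

**Partial matches.** For $A\subseteq V$, let $c_A(u)$ be the following finitely supported row vector. Its entry at $a=(a_i)_{i\in A}$ counts the choices of one tuple of $u$ with payload $a_i$ from each stream $i\in A$ such that the timestamps respect $\prec$. Put $c_\emptyset=1$. Splitting a choice into its parts in $u$ and in $v$ gives
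$$c_A(uv)=\sum_{J\text{ ideal of }(A,\prec)}c_J(u)\otimes c_{A\setminus J}(v).\tag{1}$$
Also, $c_A(u)$ is the tensor product of the vectors of the connected components of $A$.

Put $x_A(u)=c_A(u)M_A$, so that $x_V(u)[o]=\mathrm{ans}(u,o)$. For an ideal $I$ and a column $\gamma$ of $M_I$, equation (1) gives
$$x_I(uv)[\gamma]=\sum_{\text{ideals }J\subseteq I}\ \sum_{a}c_{I\setminus J}(v)[a]\;x_J(u)[a,\gamma].\tag{2}$$
In particular,
$$f_u(v,o)=\sum_{\text{ideals }J\ne V}\ \sum_a c_{V\setminus J}(v)[a]\;x_J(u)[a,o].\tag{3}$$

**The evaluator (part 1).** For each $I\in\mathcal C$, choose payloads $a^{I,1},\dots,a^{I,r_I}$ whose rows form a basis of the row space of $M_I$. Let $\mu^I_p(a)$ be the coordinates of row $a$ in this basis. The coordinates of $x_I(u)$ are then
$$y_{I,p}(u)=\sum_a c_I(u)[a]\,\mu^I_p(a).$$
Choose $r_I$ columns on which the basis rows remain independent. The *counters* for $I$ are the entries of $x_I(u)$ in these columns. They are nonnegative integers of size $O(n^{|I|})$, related to the $y_{I,p}(u)$ by a fixed invertible matrix. There are $K$ counters, with $D\log n+O(1)$ bits in total.

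Let $J$ be any proper ideal. Its components $J_1,\dots,J_m$ belong to $\mathcal C$. Expanding one component at a time gives
$$w(a_{J_1},\dots,a_{J_m},\gamma)=\sum_{p_1,\dots,p_m}\ \prod_{j=1}^m\mu^{J_j}_{p_j}(a_{J_j})\cdot w(a^{J_1,p_1},\dots,a^{J_m,p_m},\gamma).$$
Hence $r_J\le\prod_j r_{J_j}<\infty$. Summing against the tensor product $c_J(u)$ gives
$$x_J(u)[\gamma]=\sum_{p_1,\dots,p_m}\ \prod_{j=1}^m y_{J_j,p_j}(u)\cdot w(a^{J_1,p_1},\dots,a^{J_m,p_m},\gamma).\tag{4}$$

Now let $v$ be a single batch. Equations (2)–(4) express the new counters and the multiplicities of the new answers as polynomials in the old counters. The coefficients are obtained by evaluating $w$ on basis payloads and payloads of the batch. The same evaluations list the finitely many tuples $o$ that can occur. This proves part 1.

**Counters and behaviors determine each other.** By (3), $f_u$ depends linearly on the vectors $x_J(u)$ for proper ideals $J$. These lie in finite-dimensional row spaces, so $\dim E<\infty$. By (4), the counters determine $f_u$.

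Conversely, fix a proper ideal $I$ and payloads $a$ on $V\setminus I$. Let $v$ deliver exactly these tuples, one per batch, in an order extending $\prec$. Then $c_{V\setminus J}(v)=0$ unless $J\supseteq I$. So (3) expresses $f_u(v,o)$ as $x_I(u)[a,o]$ plus entries of $x_J(u)$ for proper ideals $J\supsetneq I$. By downward induction on $I$, every counter is a fixed linear combination of values of $f_u$.

Thus $N_Q(n)$ is the number of counter vectors reachable in $n$ steps. In particular, $N_Q(n)=O(n^D)$.

**Switches.** Let $\mathbf e_a$ be the unit vector at $a$. An *$(A,a,m)$-switch* is a pair of histories $(s,s')$ that use only streams in $A$ and satisfy
$$c_A(s)-c_A(s')=m\,\mathbf e_a,\qquad c_J(s)=c_J(s')\quad\text{for all }J\subseteq V,\ J\ne A .$$
Applying (1) twice shows that, for all histories $u$ and $v$,
$$c_J(usv)-c_J(us'v)=\begin{cases}0&\text{if }A\not\subseteq J,\\ m\,\mathbf e_a&\text{if }J=A.\end{cases}\tag{5}$$

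**Lemma 2.** Let $A\subseteq V$ be connected with $|A|=k$. Let $a$ be a choice of payloads on $A$, and let $m_1,\dots,m_k$ be positive integers. There is an $(A,a,m_1\cdots m_k)$-switch whose histories each consist of at most $(2^k-1)\max_j m_j$ one-tuple batches.

*Proof.* For $k=1$, let $s$ repeat the tuple $m_1$ times and let $s'=\varepsilon$.

Let $k\ge2$. Call an element *extremal* if it is minimal or maximal in $A$. No element is both, because $A$ is connected. We first find an extremal $z$ such that $A'=A\setminus\{z\}$ is connected.

Assign to each element a minimal element weakly below it. If $i\prec j$, the minimal elements assigned to $i$ and $j$ lie below a common maximal element. It follows that the extremal elements form a connected set. Let $z$ be a leaf of a spanning tree of this set. The other extremal elements remain connected. Each non-extremal element is comparable to a minimal and to a maximal element, one of which is not $z$. So $A'$ is connected.

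By induction, take an $(A',a_{A'},m_1\cdots m_{k-1})$-switch $(s,s')$. Let the history $Z$ repeat the tuple $a_z$ of stream $z$ exactly $m_k$ times. Consider the pair
$$(sZs',\ s'Zs).$$
We compare both histories with $s'Zs'$, for each $J\subseteq V$.

- If $J\not\subseteq A$, all three vectors $c_J$ vanish.
- If $A'\not\subseteq J$, all three are equal by (5).
- If $J=A'$, both histories differ from $s'Zs'$ by the same vector, again by (5).
- Let $J=A$. By (1), the first history differs from $s'Zs'$ by $m_1\cdots m_k\,\mathbf e_a$ if $A'$ is an ideal of $A$, and by zero otherwise. The second differs by this same vector if $\{z\}$ is an ideal of $A$, and by zero otherwise.

The two conditions in the last case say that $z$ is maximal and that $z$ is minimal, respectively. Exactly one of them holds. So the pair or its reverse is the required switch. The length bound follows from the recursion. ∎

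**The lower bound (part 2).** Fix $h\ge1$. For each $I\in\mathcal C$, each $1\le p\le r_I$ and each $0\le d<|I|h$, take an $(I,a^{I,p},2^d)$-switch. Write $2^d$ as a product of $|I|$ powers of two, each at most $2^{\lceil d/|I|\rceil}$. Lemma 2 then gives length $O(2^{d/|I|})$. There are $Dh$ switches, and summing the geometric series shows that their total length is $O(2^h)$.

Arrange the switches in a fixed order. Choosing one history from each and concatenating gives $2^{Dh}$ histories. We claim that their counter vectors are distinct.

Let $u$ and $u'$ come from different choices. Let $I$ be minimal under inclusion among the ideals for which some switch is set differently. Transform $u'$ into $u$ one switch at a time. Switches for ideals strictly inside $I$ do not change. By (5), switches for ideals not contained in $I$ do not affect $c_I$. Therefore
$$c_I(u)-c_I(u')=\sum_{p=1}^{r_I}\tau_p\,\mathbf e_{a^{I,p}},$$
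where $\tau_p$ is the difference of the two binary numbers spelled by the switches for $(I,p)$. Some $\tau_p$ is nonzero. The rows $a^{I,p}$ of $M_I$ are independent, so $x_I(u)\ne x_I(u')$. This proves the claim.

Take $h=\log n-O(1)$ and pad the histories to length $n$. This gives $N_Q(n)=\Omega(n^D)$. Together with Lemma 1(c), it proves part 2.

**Registers (part 3).** Suppose that a register evaluator has $k<K$ registers. By Lemma 1(b), the functionals $f\mapsto f(v,o)$ for prefixes $v$ of $v^*$ span the dual of $E$. So our counters after $u$ are fixed linear combinations of finitely many output multiplicities during a subsequent $v^*$.

Running the evaluator on $v^*$ therefore yields one loop-free program that computes our $K$ counters from its $k$ registers. On each of the finitely many branches of this program, the counters are rational functions of $k$ variables. Since $K>k$, they satisfy a nonzero polynomial relation. The product of these relations is a nonzero polynomial that vanishes on every reachable counter vector.

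At time $n$, these vectors lie in an integer box with $O(n^D)$ points and all sides of length at least $n$. By the Schwartz–Zippel lemma, a fixed nonzero polynomial vanishes on a fraction $O(1/n)$ of this box. Hence $N_Q(n)=O(n^{D-1})$, which contradicts part 2. ∎

## Proof of Theorem 2

**(2) implies (1)** by Theorem 1.

**(1) implies (2).** Suppose that $r_I=\infty$ for some $I\in\mathcal C$. Restrict all payload entries to $[-\Lambda,\Lambda]$. The restricted matrices have finite ranks, and the proof of Theorem 1 applies to them unchanged. It gives $\Omega(n^{D_\Lambda})$ behaviors, where $D_\Lambda$ is computed from the restricted ranks. Every finite submatrix of $M_I$ survives for large $\Lambda$, so $D_\Lambda$ is unbounded. But Definition 2 allows only $O(n^M)$ synopses for each fixed $\Lambda$.

**(3) implies (2).** A proper ideal $I$ contains no last stream. So all its streams are coarse, and $M_I$ has finitely many distinct rows.

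**(2) implies (3).** Suppose that $i$ is not last. Put $J=\{j:j\prec i\}$ and $I=J\cup\{i\}$. Then $I\in\mathcal C$, and $r_J<\infty$ as shown before (4). A column of $M_{\{i\}}$ is a function $a_i\mapsto w(a_J,a_i,\gamma)$, where $\gamma$ is a column of $M_I$. Expand $a_J$ in a basis of rows of $M_J$, and then $\gamma$ in a basis of columns of $M_I$. This gives
$$r_{\{i\}}\le r_Jr_I<\infty.$$
It remains to show that $r_{\{i\}}=\infty$ if $i$ is not coarse.

For this purpose, allow rational values outside $[-\kappa,\kappa]$. Weights are unchanged by an increasing relabeling of values that fixes $[-\kappa,\kappa]$. Any finite set of values can be relabeled to integers in this way, so no new finite submatrices arise.

Let $a,a'$ be payloads of stream $i$ of equal type with $w(a,\gamma)\ne w(a',\gamma)$, where $\gamma$ is now a column of $M_{\{i\}}$. We can pass from $a$ to $a'$ within this type by moving one value at a time, with equal entries moving together. First raise each value to the maximum of its old and new positions, from the largest value downwards. Then lower each to its new position, from the smallest upwards. Some move changes the weight.

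Hence there is a family of payloads $a(x)$ for which $w(a(x),\gamma)$ is not constant. Here $x$ ranges over an open interval that avoids $[-\kappa,\kappa]$ and the other values of the payload. The weight can change only where $x$ meets a value of $\gamma$. So the interval contains a value $y$ of $\gamma$ such that the weights $\omega_-,\omega_0,\omega_+$ just below, at and just above $y$ are not all equal.

Take $y_1<\dots<y_m$ sufficiently close to $y$. Let $\gamma(y_q)$ be $\gamma$ with every occurrence of $y$ replaced by $y_q$. The matrix with entries $w(a(y_p),\gamma(y_q))$ has $\omega_-$ above the diagonal, $\omega_0$ on it and $\omega_+$ below it. Row $p$ minus row $p+1$ has $\omega_0-\omega_+$ in column $p$, has $\omega_--\omega_0$ in column $p+1$, and is zero elsewhere. These two numbers are not both zero, so the $m-1$ differences are independent. Since $m$ is arbitrary, $r_{\{i\}}=\infty$.

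**Computability.** A violation of coarseness involves a number of values bounded in terms of $Q$. It can be relabeled into a computable finite interval, so condition (3) is decidable. If it fails, $K=D=\infty$.

If it holds, choose an integer payload of each type, all with entries in some interval $[-\kappa',\kappa']$ with $\kappa'\ge\kappa$. Their combinations represent all rows of $M_I$ for $I\in\mathcal C$. Any column can be relabeled into a computable finite interval while $[-\kappa',\kappa']$ stays fixed. This preserves its entries in the representative rows. So $r_I$ is the rank of a computable finite matrix. ∎

## Proof of Corollary 1

For an order query, $w$ is identically 1. So all ranks are 1, and Theorem 1 applies.

1. The $l$ principal ideals $\{j:j\preceq i\}$ are distinct and connected. Since $V$ is connected, $K+1$ is the number of all connected ideals. Hence $K\ge l-1$, with equality iff every connected ideal is principal.

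   If a stream has two immediate successors, the union of their principal ideals is connected and not principal. Otherwise, the streams above any given stream form a chain. Then the principal ideals of the maximal elements of an ideal are pairwise disjoint, with no comparabilities between them. A connected ideal therefore has just one maximal element.

2. In the first case, $\mathcal C$ consists of $m$ singletons. In the second, its members consist of the earliest stream and a proper subset of the other $m$ streams. There are $2^m-1$ of them, of total size $2^m+m2^{m-1}-(m+1)$.

3. Counting the antichains of a finite poset, or equivalently its ideals, is #P-complete (Provan and Ball 1983). Add a new least and a new greatest element to the poset. The connected proper ideals of the result correspond to all ideals of the original poset. So computing $K$ is #P-hard. Adding one more least element gives a query with $D'=D+K+1$. Hence $K$ can be obtained from two values of $D$. ∎

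## Proof of Theorem 3

We use two standard facts (Reutenauer 1993, Chapters 1 and 3).

- By the Baker–Campbell–Hausdorff (BCH) formula, $\log(e^\xi e^\eta)$ is $\xi+\eta$ plus a fixed rational series of iterated commutators of $\xi$ and $\eta$.
- By the Dynkin–Specht–Wever lemma, a homogeneous Lie polynomial of degree $j$ is unchanged if each of its words is replaced by $1/j$ times the corresponding bracket.

Let $l$ be as in Lemma 1. Every product of $l$ operators $X_\beta$ vanishes. So all series below are finite, and $\mathfrak g_l=0$. The Jacobi identity writes the commutator of brackets of lengths $j$ and $k$ as an integer combination of brackets of length $j+k$.

Assume first that $q=\dim E<\infty$.

**An optimal evaluator.** Choose a basis $f_{u_1},\dots,f_{u_q}$ of $E$ and $q$ arguments $(v_j,o_j)$ on which it remains independent. The operator $\Phi_\beta$ is determined by the numbers $f_{u_i\beta}(v_j,o_j)$. These are computed by evaluating $Q$ on boundedly many tuples, so they are integers bounded independently of $\beta$. Hence there are only finitely many distinct operators $\Phi_\beta$.

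An evaluator can store the $q$ integers $f_u(v_j,o_j)$, each of size $O(n^l)$, and update them by $\Phi_\beta$. It obtains its output $f_u(\beta,\cdot)$ as a linear combination of the $f_{u_i}(\beta,\cdot)$. So $Q$ is bm-computable, with exactly $N_Q(n)$ synopses at time $n$. By Lemma 1(c), it remains to estimate $N_Q(n)$.

Let $\rho_k=\dim E_k-\dim E_{k+1}$, so that $D=\sum_k k\rho_k$. Choose brackets $\lambda_{k,1},\dots,\lambda_{k,\rho_k}$ of length $k$ such that the vectors $f_\varepsilon\lambda_{k,p}$ form a basis of $E_k$ modulo $E_{k+1}$.

**Upper bound.** Call an operator *$k$-small* if it is a combination of brackets of length at least $k$ in which each bracket of length $j$ has a coefficient in $C^{-1}\mathbb Z$ of absolute value at most $Cn^j$. The integer $C$ is independent of $n$ and of the history. We may replace it by a multiple boundedly many times. The commutator of a $j$-small and a $k$-small operator is $(j+k)$-small.

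Let $u=\beta_1\cdots\beta_n$. Expand $\Phi_u=e^{X_{\beta_1}}\cdots e^{X_{\beta_n}}$ formally in the finitely many $X_\beta$. A word of length $j<l$ has a coefficient of size $O(n^j)$ with bounded denominator. The same then holds for the formal logarithm. By the two facts above, $\xi_1=\log\Phi_u$ is 1-small.

Suppose that $\xi_k$ is $k$-small. By the choice of the $\lambda_{k,p}$, each bracket of length $k$ has a fixed decomposition into three parts: an operator annihilating $f_\varepsilon$, a combination of the $\lambda_{k,p}$, and an element of $\mathfrak g_{k+1}$. Hence
$$\xi_k=\eta+\zeta_k+\theta,$$
where $\eta$ is $k$-small with $f_\varepsilon\eta=0$, and $\theta$ is $(k+1)$-small. The operator $\zeta_k$ is a combination of the $\lambda_{k,p}$ with coefficients of size $O(n^k)$ and bounded denominators.

By BCH, $\xi_{k+1}=\log(e^{-\eta}e^{\xi_k}e^{-\zeta_k})$ is $(k+1)$-small. Moreover, $f_\varepsilon e^{\xi_k}=f_\varepsilon e^{\xi_{k+1}}e^{\zeta_k}$. Iterating gives
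$$f_u=f_\varepsilon\,e^{\zeta_{l-1}}\cdots e^{\zeta_1}.\tag{6}$$
There are $O(n^{k\rho_k})$ choices for $\zeta_k$. So $N_Q(n)=O(n^D)$.

**Lower bound.** Put $G_k=\exp\mathfrak g_k$. By BCH, these are normal subgroups of $G_1$. The quotient $G_k/G_{k+1}$ is central in $G_1/G_{k+1}$, and the logarithm identifies it with the additive group $\mathfrak g_k/\mathfrak g_{k+1}$. For $g\in G_1$ and $\xi\in\mathfrak g_k$, we also have
$$g\,e^\xi\equiv e^{[\log g,\,\xi]}\,e^\xi\,g\pmod{G_{k+2}}.\tag{7}$$
Modulo $G_{k+2}$, the correction factor is central and depends only on $\log g$ modulo $\mathfrak g_2$.

We claim the following. For each bracket $\lambda$ of length $k$ and positive integers $m_1,\dots,m_k$, there are histories $s,s'$ of length $O(\max_j m_j)$ with
$$\Phi_s=e^\xi\Phi_{s'},\qquad \xi\equiv m_1\cdots m_k\,\lambda\pmod{\mathfrak g_{k+1}}.$$
For $\lambda=X_\beta$, take $s=\beta^{m_1}$ and $s'=\varepsilon$. To pass from $\lambda$ to $[\lambda,X_\beta]$, put $m=m_{k+1}$ and $Z=\beta^{m}$, and take the pair
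$$(s\,Z\,s'\,s'\,s,\quad s'\,Z\,s\,s\,s').$$
In the operators of these two histories, substitute $\Phi_s=e^\xi\Phi_{s'}$ and move both factors $e^\xi$ to the front using (7). Both operators become $e^{2\xi}\Phi_{s'Zs's's'}$ times a correction. With $Y=\log\Phi_{s'}$, the logarithms of the corrections are, modulo $\mathfrak g_{k+2}$,
$$[3Y+mX_\beta,\ \xi]\qquad\text{and}\qquad[3Y+2mX_\beta,\ \xi].$$
Their difference is $m[\xi,X_\beta]$. This proves the claim.

Now proceed as in the proof of Theorem 1. For each $\lambda_{k,p}$ and each $0\le d<kh$, take such a pair with $m_1\cdots m_k=2^d$ and length $O(2^{d/k})$. Choosing one history from each pair gives $2^{Dh}$ concatenations of length $O(2^h)$.

Let $u$ and $u'$ come from different choices, and let $k$ be the least bracket length at which the choices differ. Modulo $G_{k+1}$, the pairs for longer brackets have no effect, and those for length $k$ contribute central factors. Hence
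$$\Phi_u=e^\xi\Phi_{u'},\qquad \xi\equiv\sum_p\tau_p\lambda_{k,p}\pmod{\mathfrak g_{k+1}},$$
with some $\tau_p\ne0$. Suppose that $f_u=f_{u'}$. Since $\Phi_{u'}$ is invertible, $f_\varepsilon(e^\xi-1)=0$. The operator $\xi$ is a polynomial in $e^\xi-1$ without constant term, so $f_\varepsilon\xi=0$. This contradicts the independence of the $f_\varepsilon\lambda_{k,p}$ modulo $E_{k+1}$. Taking $h=\log n-O(1)$ gives $N_Q(n)=\Omega(n^D)$.

**Infinite dimension.** Finally, let $\dim E=\infty$. Restrict histories and continuations to payload entries in $[-\Lambda,\Lambda]$, and let $E^\Lambda$ be the resulting space of behaviors. There are now finitely many batches. The space $E^\Lambda$ is spanned by the images of $f_\varepsilon$ under products of fewer than $l$ factors $\Phi_\beta-1$, so it has finite dimension. The preceding argument gives $\Theta(n^{D_\Lambda})$ restricted behaviors, for some integer $D_\Lambda$.

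The right side of (6) is a vector-valued polynomial of degree less than $l$ in at most $D_\Lambda$ coefficients. Hence $\dim E^\Lambda\le(D_\Lambda+1)^l$. Any finite independent set of behaviors stays independent for large $\Lambda$, so $\dim E^\Lambda$ is unbounded, and so is $D_\Lambda$. As in the proof of Theorem 2, no constant $M$ satisfies Definition 2. ∎
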